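# Stochastic Predictive Control from Noisy Data: Time-Uniform Coupling with Stochastic MPC at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Simpson-Porco and Smith proved that a data-driven controller reproduces the trajectory of chance-constrained output-feedback stochastic MPC (SMPC) when the offline data are noise-free and the noise variances are known. We remove both conditions and work from one noisy trajectory of length $T$. For a strictly feasible design with bounded, strictly tightened constraints and long enough horizons, our controller follows SMPC to within $O(T^{-1/2})$ in probability on every fixed time interval, under the same noise. Suppose further that the reference takes finitely many values and that SMPC meets conditions on its interpolation penalty, estimator stability and noise excitation. Then the bound holds uniformly in time, provided the two noise sequences may differ, by the same order, on an arbitrarily small fraction of the time steps. No incremental stability is assumed, and constraints may stay active forever. A two-state example shows that, in general, no data-driven controller can improve the rate or attain the uniform bound with identical noise.

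## I. Introduction

Predictive controllers enforce constraints by planning with a model of the plant. Data-driven predictive controllers plan from recorded measurements instead, and a natural test of such a method is whether it acts like the controller that knows the model. For deterministic linear time-invariant (LTI) systems the two can agree exactly [3].

For stochastic systems the comparison is with *Stochastic MPC (SMPC)*, which combines a Kalman filter, a feedback policy and chance constraints. Li, Simpson-Porco and Smith [1, Thm. 9] constructed a data-driven controller whose closed-loop trajectory equals that of SMPC for all time. Their theorem needs noise-free offline data, the true noise variances and a matched initial mean. They leave the analysis of noisy data to future work.

With noisy data the model is known only approximately. The difficulty is that SMPC is a nonlinear feedback with memory, which can amplify a small model error exponentially in time. This paper determines a form of the all-time equivalence that survives this amplification.

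*Related Work:* The closest results are [1] and its distributionally robust extension [2], which keeps the same idealized conditions. The closed-loop guarantees of the polynomial-chaos method [4] use measured disturbances. With noisy data, the accuracy of data-driven predictors is studied in [5], [6], and feasibility, constraint or stability guarantees are given in [7]–[9]. To our knowledge, none of these works bounds the distance to the model-based closed-loop trajectory uniformly in time. The lower bounds of [10] concern unconstrained, fully observed, finite-horizon problems.

Horizon-independent comparisons are available under incremental stability [11] or contraction of a Markov kernel [12], and ergodicity of SMPC is considered in [13]. Here the closed loop need not be incrementally stable, and we have no Lipschitz constant for the optimizer that is uniform over states.

Several of our tools are classical. The estimator combines [14]–[16], and we claim no novelty for it. The sensitivity bound is a convex case of Robinson's theorem [17]. We use maximal coupling and regeneration [18], the idea of steering one process by shifting its noise [19], and the weighted drift argument of [20]. The steps at which the interpolation variable vanishes are used in [21] to condition chance constraints. Our example draws on tent-map policies in dynamic linear programming [22] and on two-point testing [23].

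*Contributions:* First, for regular designs (Assumption 1), we obtain finite-time equivalence at rate $T^{-1/2}$ with noisy data and unknown variances. Second, under the further Assumption 6, we make this rate uniform in time through a coupling that leaves almost all noise samples unchanged. This is the main result. After a transient, it also holds without a matched initial mean. Third, we show by an example that neither the rate nor the use of a coupling can be avoided in general.

*Organization:* Section II states the problem and the benchmark. Section III gives the controller and the equivalence theorem, Section IV gives the example, and Section V concludes. Proofs are in the appendices.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\dagger$ for the pseudo-inverse, and $\mathrm{col}$ and $\mathrm{Diag}$ for vertical and block-diagonal stacking. The standard normal c.d.f. is $\Phi$, and $\mathbf 1$ is the all-ones vector. We write $X_T=O_P(a_T)$ if for each $\delta>0$ there is $M$ with $\mathbb P\{|X_T|>Ma_T\}\le\delta$ for all large $T$.

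## II. Problem Statement

As in [1], the plant is the unknown minimal system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The noises $w_t\sim\mathcal N(0,\Sigma^{\sf w})$ and $v_t\sim\mathcal N(0,\Sigma^{\sf v})$ are white and mutually independent, $\Sigma^{\sf v}\succ0$, and $(A,\Sigma^{\sf w})$ is stabilizable.

Let $\Sigma^{\sf x}$ be the prior error variance of the steady-state Kalman filter, and put
$$S:=C\Sigma^{\sf x}C^{\sf T}+\Sigma^{\sf v},\qquad L:=A\Sigma^{\sf x}C^{\sf T}S^{-1}.$$
Then $A_L:=A-LC$ is Schur stable. The initial state $x_0\sim\mathcal N(\mu_{\sf ini},\Sigma^{\sf x})$ is independent of the noise.

With $z=\mathrm{col}(u,y)$, the stage cost is $J_t(z):=\|y-r_t\|_Q^2+\|u\|_R^2$, where $Q,R\succ0$. The constraints $e_i^{\sf T}z\le f_i$, $i=1,\dots,q$, are partitioned into groups $I$, each with a risk bound $\alpha_I$. A single group gives the joint chance constraint of [1], and singleton groups give individual chance constraints.

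### A. Stochastic MPC: The Benchmark

We restate Algorithm 1 of [1]. It uses the plant only through $\vartheta:=(A,B,C,D,L,S)$. We define it for a general $\vartheta$ and write $\vartheta^\star$ for the true value.

*1) Constraint Tightening:* Let $K$ be the LQR gain for the cost $\|Cx+Du\|_Q^2+\|u\|_R^2$. Put $A_K:=A-BK$, $H:=\mathrm{col}(-K,\,C-DK)$, and
$$\sigma_{i,s}^2:=e_i^{\sf T}\,\mathrm{Diag}(0,S)\,e_i+\sum_{r=0}^{s-1}\big|e_i^{\sf T}HA_K^rLS^{1/2}\big|^2 .$$
Let $\mathcal Z_s$ be the set of $z$ such that, for all rows $i$ and groups $I$,
$$e_i^{\sf T}z\le f_i,\qquad \sum_{i\in I:\ \sigma_{i,s}>0}\Phi\Big(\frac{e_i^{\sf T}z-f_i}{\sigma_{i,s}}\Big)\le\alpha_I. \tag{2}$$
This is the risk-allocation constraint of [1] with the allocation variables eliminated. We let a row of zero variance receive zero risk, so that $\mathcal Z_s$ is closed.

*2) Optimization Problem:* A *plan* $(\mu,\bar u)$, with $\bar u=(\bar u_0,\dots,\bar u_{N-1})$, generates
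$$\bar x_0=\mu,\qquad \bar x_{s+1}=A\bar x_s+B\bar u_s,\qquad \bar z_s=\mathrm{col}(\bar u_s,\,C\bar x_s+D\bar u_s).$$
It is *admissible* if $\bar z_s\in\mathcal Z_s$ for all $s<N$ and it meets the terminal condition
$$\bar z_{N-\ell}=\dots=\bar z_{N-1}. \tag{3}$$

Fix $1\le N_{\rm c}\le N$ and $\lambda>0$. *Interval $j$* consists of the $N_{\rm c}$ times starting at the control step $k=jN_{\rm c}$. At that step the controller holds an estimate $\hat\mu$ and a prediction $\bar\mu$, and solves
$$\min_{\bar u,\ \theta\in[0,1]}\ \sum_{s=0}^{N-1}J_{k+s}(\bar z_s)+\lambda\theta\quad\text{s.t.}\quad \mu=(1-\theta)\hat\mu+\theta\bar\mu,\quad(\mu,\bar u)\text{ admissible}. \tag{4}$$

*3) Implementation:* During the interval, starting from $\hat x_k=\mu$, the controller applies
$$\begin{aligned}u_t&=\bar u_{t-k}-K(\hat x_t-\bar x_{t-k}),\\ \hat x_{t+1}&=A\hat x_t+Bu_t+L(y_t-C\hat x_t-Du_t).\end{aligned} \tag{5}$$
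It then sets $\hat\mu\gets\hat x_{k+N_{\rm c}}$ and $\bar\mu\gets\bar x_{N_{\rm c}}$.

Let $\mathsf C(\vartheta,\mu_0)$ denote this controller started from $\hat\mu=\bar\mu=\mu_0$. Its input-output behavior does not depend on the state coordinates. *SMPC* means $\mathsf C(\vartheta^\star,\mu_{\sf ini})$.

Let $\mathcal X_\vartheta$ be the set of $\mu$ that have an admissible plan. Let $V_{j,\vartheta}(\mu)$ be the least value of $\sum_sJ_{k+s}(\bar z_s)$ over those plans. We omit the subscript $\vartheta$ when $\vartheta=\vartheta^\star$.

**Assumption 1 (Regular Design).** Let $\nu$ be the controllability index of $(A,B)$. At $\vartheta^\star$ the following hold.

(a) The polytope $\{z:e_i^{\sf T}z\le f_i\ \forall i\}$ is bounded, and $0<\alpha_I<\frac12$ for all $I$.

(b) The window $\ell$ exceeds the lag (observability index) of (1), and $N\ge\ell+\nu$.

(c) Some admissible plan from $\mu_{\sf ini}$ satisfies all inequalities (2) strictly.

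(d) For all $i$ and $s<\nu$, $e_i^{\sf T}HA_K^sL\ne0$. Equivalently, $\sigma_{i,0}<\dots<\sigma_{i,\nu}$.

### B. Our Objective: Equivalence from Noisy Data

We compare two processes on the plant (1), with a common $x_0$. Process a) uses SMPC, and process b) uses a data-driven controller. Their distance is
$$\mathsf{gap}_t:=\big|\mathrm{col}(x^{\sf a}_t,u^{\sf a}_t,y^{\sf a}_t,w^{\sf a}_t,v^{\sf a}_t)-\mathrm{col}(x^{\sf b}_t,u^{\sf b}_t,y^{\sf b}_t,w^{\sf b}_t,v^{\sf b}_t)\big| .$$
We set $\mathsf{gap}_t=\infty$ if the data-driven controller is undefined or infeasible.

A *coupling* is a joint construction of the two processes in which, given the offline data, each has the initial-state and noise law specified above. It is *$h$-sparse* if the two noise sequences are identical in every interval $j$ that is not a multiple of $h$.

In [1] the noises are identical and $\mathsf{gap}_t=0$ for all $t$. We seek a bound that vanishes as the data length grows and does not deteriorate with $t$.

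## III. Stochastic Predictive Control from Noisy Data

We estimate $\vartheta^\star$, study how problem (4) responds to the estimation error, and then compare the closed loops.

### A. Use of Offline Data

**Assumption 2 (Offline Data).** We have one length-$T$ input-output trajectory of the noisy system (1), independent of the online process, and a bound $\bar n\ge n$. The input is the sum of two terms:

- a recorded white dither $\eta_t\sim\mathcal N(0,\Sigma^\eta)$, independent of the noise, with known $\Sigma^\eta\succ0$;
- a strictly causal finite-dimensional LTI output feedback that makes the loop Schur stable.

The loop starts from a fixed state. Neither this state nor the feedback needs to be known, and the feedback may be zero if $A$ is stable.

*1) System Matrices:* For $0\le j\le2\bar n$, let $\hat R^{\sf u}_j:=\frac1T\sum_tu_{t+j}\eta_t^{\sf T}(\Sigma^\eta)^{-1}$, and define $\hat R^{\sf y}_j$ likewise. Estimate the Markov parameters recursively by
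$$\hat{\mathsf m}_j:=\hat R^{\sf y}_j-\sum_{i<j}\hat{\mathsf m}_i\hat R^{\sf u}_{j-i}.$$
Form $\hat{\mathcal H}:=[\hat{\mathsf m}_{a+b-1}]$ and $\hat{\mathcal H}^+:=[\hat{\mathsf m}_{a+b}]$, with $1\le a,b\le\bar n$. Let $U_1\Omega U_2^{\sf T}$ be the SVD of $\hat{\mathcal H}$ truncated to singular values above $T^{-1/4}$, and set
$$\begin{aligned}\hat A&:=\Omega^{-1}U_1^{\sf T}\hat{\mathcal H}^+U_2,&\hat B&:=\Omega^{-1}U_1^{\sf T}\mathrm{col}(\hat{\mathsf m}_1,\dots,\hat{\mathsf m}_{\bar n}),\\ \hat C&:=[\hat{\mathsf m}_1,\dots,\hat{\mathsf m}_{\bar n}]\,U_2,&\hat D&:=\hat{\mathsf m}_0.\end{aligned} \tag{6}$$

*2) Noise Statistics:* The variances $\Sigma^{\sf w},\Sigma^{\sf v}$ need not be identifiable, but only $L$ and $S$ are required. Let $\hat L_0$ be the Kalman predictor gain of $(\hat A,\hat C)$ for the artificial variances $\hat B\hat B^{\sf T}$ and $I$, and put $\hat A_0:=\hat A-\hat L_0\hat C$.

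Run the observer with model (6) and gain $\hat L_0$ over the data from the zero state. With its output residuals $\hat\rho_t$, put
$$\hat\Lambda_j:=\tfrac1T\textstyle\sum_t\hat\rho_{t+j}\hat\rho_t^{\sf T},\qquad \hat\Gamma:=\mathrm{col}(\hat C,\dots,\hat C\hat A_0^{\bar n-1})^\dagger\,\mathrm{col}(\hat\Lambda_1,\dots,\hat\Lambda_{\bar n}).$$
Solve the Riccati equation
$$\Pi=\hat A_0\Pi\hat A_0^{\sf T}+\Delta\hat S\Delta^{\sf T},\quad \hat S:=\hat\Lambda_0-\hat C\Pi\hat C^{\sf T},\quad \Delta:=(\hat\Gamma-\hat A_0\Pi\hat C^{\sf T})\hat S^{-1} \tag{7}$$
for the symmetric $\Pi$ that makes $\hat A_0-\Delta\hat C$ Schur stable. Finally set $\hat\vartheta:=(\hat A,\hat B,\hat C,\hat D,\hat L_0+\Delta,\hat S)$.

**Lemma 3 (Estimation Error).** *Under Assumption 2, with probability tending to one, $\hat\vartheta$ is well defined and has order $n$. After a data-dependent change of state coordinates, $|\hat\vartheta-\vartheta^\star|=O_P(T^{-1/2})$.*

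*Proof.* See Appendix A. ∎

### B. Optimization Problem

Strict tightening keeps the next prediction off the boundary of the feasible set.

**Lemma 4 (Strict Recursive Feasibility).** *Under Assumption 1, the following hold for all $\vartheta$ near $\vartheta^\star$.*

*(a) The admissible plans form a compact convex set, bounded uniformly in $\vartheta$.*

*(b) Every admissible plan has $\bar x_{N_{\rm c}}\in\operatorname{int}\mathcal X_\vartheta$.*

*Moreover, $\mu_{\sf ini}\in\operatorname{int}\mathcal X$. If $\mu\in\operatorname{int}\mathcal X$, then $\mu'\in\operatorname{int}\mathcal X_\vartheta$ for all $(\vartheta,\mu')$ near $(\vartheta^\star,\mu)$.*

*Proof.* See Appendix B. ∎

By observability, the tracking cost is strongly convex in $(\mu,\bar u)$. A feasible problem (4) therefore has a unique optimal plan, which we denote by $\mathsf{sol}_j(\vartheta,\hat\mu,\bar\mu)$.

**Proposition 5 (Sensitivity and Loss of Memory).** *Let Assumption 1 hold.*

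*(a) Let $\pi=(\vartheta^\star,\hat\mu,\bar\mu)$ with $\bar\mu\in\operatorname{int}\mathcal X$. There is $\kappa$, depending on $\pi$ and $j$, such that $|\mathsf{sol}_j(\pi')-\mathsf{sol}_j(\pi)|\le\kappa|\pi'-\pi|$ for all $\pi'$ near $\pi$.*

*(b) Suppose $V_j$ is differentiable at some $x^\circ\in\operatorname{int}\mathcal X$ with*
$$\lambda>|\nabla V_j(x^\circ)|\,\operatorname{diam}\mathcal X. \tag{8}$$
*Then there is an open ball $\mathcal B_j\subset\operatorname{int}\mathcal X$ around $x^\circ$ such that the optimal $\theta$ is zero for all $\vartheta$ near $\vartheta^\star$, all $\hat\mu\in\mathcal B_j$ and all $\bar\mu\in\mathcal X_\vartheta$. In that case $\mathsf{sol}_j(\vartheta,\hat\mu,\bar\mu)=\mathsf{sol}_j(\vartheta,\hat\mu,\hat\mu)$.*

*Proof.* See Appendix C. ∎

### C. Online Control Algorithm

*1) The Algorithm:* The state coordinates of the plant are unknown. If the initial mean is available, we therefore specify it by its free response $y_{\sf ini}:=\mathcal O\mu_{\sf ini}$, where $\mathcal O:=\mathrm{col}(C,\dots,CA^{\ell-1})$.

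> **Algorithm 1** Stochastic predictive control from noisy data
>
> *Input:* the offline data, $\bar n$, the design parameters of SMPC, and optionally $y_{\sf ini}$.
>
> 1. Compute $\hat\vartheta$ from (6) and (7).
> 2. If $y_{\sf ini}$ is supplied, set $\mu_0:=\hat{\mathcal O}^\dagger y_{\sf ini}$. Otherwise let $\mu_0$ minimize $V_{0,\hat\vartheta}$.
> 3. Control the plant with $\mathsf C(\hat\vartheta,\mu_0)$.

This is a certainty-equivalent design. It uses an estimated realization of order $n$, where [1] uses an auxiliary realization of order $m\ell+p\ell+p\ell^2$.

*2) Equivalence to SMPC:* The time-uniform statement needs three more conditions. Define, at $\vartheta^\star$,
$$\Theta_0:=A_L^{N_{\rm c}},\qquad \Theta_1:=\sum_{s=0}^{N_{\rm c}-1}A_K^{N_{\rm c}-1-s}LCA_L^s .$$

**Assumption 6 (Long-Run Conditions on SMPC).**

(a) The reference takes finitely many values, and for each $j$ there is a point $x^\circ$ as in (8).

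(b) The matrices $\Theta_0$ and $\Theta_0+\Theta_1$ are strict contractions in a common norm $\|\cdot\|_*$.

(c) Given the plan and the plant state at a control step $k$, the vector $\mathrm{col}(\hat x_{k+N_{\rm c}},x_{k+N_{\rm c}})$ has nonsingular covariance.

*Remark 1 (Meeting Assumption 6).* For a finite-valued reference, (a) holds for all large $\lambda$, because a convex function is differentiable almost everywhere. Part (b) holds for all large $N_{\rm c}$, even for unstable plants, because $\Theta_0,\Theta_1\to0$. Part (c) holds if $\Sigma^{\sf w}\succ0$ and $[L,A_KL,\dots,A_K^{N_{\rm c}-1}L]$ has rank $n$. Indeed, in (13) below the measurement noise can then assign $\hat x_{k+N_{\rm c}}$, and the last process noise can assign $x_{k+N_{\rm c}}$.

**Theorem 7 (Equivalence to SMPC from Noisy Data).** *Let Assumptions 1 and 2 hold, and let process b) use Algorithm 1.*

*(i) Suppose $y_{\sf ini}$ is supplied and the two processes share their noise. Then $\max_{t\le t_1}\mathsf{gap}_t=O_P(T^{-1/2})$ for every fixed $t_1$.*

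*(ii) Suppose $y_{\sf ini}$ is supplied and Assumption 6 holds. For every integer $h\ge1$ there are $h$-sparse couplings, one for each $T$, with the following property. For each $\delta>0$ there are $M$ and $T_0$ such that*
$$\sup_{t\ge0}\ \mathbb P\big\{\mathsf{gap}_t>MT^{-1/2}\big\}\le\delta\qquad\text{for all }T\ge T_0. \tag{9}$$

*(iii) Suppose Assumption 6 holds and $y_{\sf ini}$ is not supplied. Then (ii) holds with the supremum taken over $t\ge t_0$, where $t_0$ depends on $\delta$ and $h$ but not on $T$.*

*Proof.* See Appendix D. ∎

The proof bounds the gap, in probability, by a multiple of the error in $(\vartheta,\mu_0)$, so it applies to any consistent estimator. When that error is zero, the coupling uses identical noise and the trajectories coincide, which is the conclusion of [1, Thm. 9]. Assumptions 1 and 6 are the price of a nonzero error, and [1] does not need them.

The coupling is only a device for comparison and is never implemented. It has the following consequence for the actual closed loop.

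**Corollary 8 (Cost and Constraint Violation).** *Under the hypotheses of Theorem 7(ii), as $T\to\infty$,*
$$\sup_{t\ge0}\big|\mathbb E[J_t(z_t^{\sf b})\mid\text{data}]-\mathbb E[J_t(z^{\sf a}_t)]\big|\to0\quad\text{in probability}.$$
*The same holds with $J_t$ replaced by the indicator that a given group of constraints is violated.*

*Proof.* See Appendix D. ∎

The corollary compares the two controllers. It does not assert that SMPC itself meets the chance constraints in closed loop.

## IV. Analytical Case Study

We now show that Theorem 7 is sharp in two respects. Consider two decoupled channels with an unknown noise level $\varsigma>0$:
$$A=-\tfrac23I_2,\quad B=I_2,\quad C=2I_2,\quad D=-I_2,\quad \Sigma^{\sf w}=7\varsigma^2I_2,\quad\Sigma^{\sf v}=36\varsigma^2I_2 .$$
Take $Q=11I_2$, $R=5I_2$, $N=5$, $\ell=N_{\rm c}=2$ and $\mu_{\sf ini}=-\mathbf 1$. Each channel has three individual chance constraints of risk $0.1$:
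$$17u+5y\le12,\qquad -u-13y\le12,\qquad y-2u\le3. \tag{10}$$
The reference is $12\bar r\mathbf 1$ at even times and $15\bar r\mathbf 1$ at odd times. The offline data are collected in open loop from rest, with $\Sigma^\eta=I_2$.

Here a *data-driven controller* is any measurable rule, possibly randomized and dependent on $T$, that chooses $u_t$ from the offline data and past outputs. It may use every parameter above except $\varsigma$.

**Theorem 9 (Limits of Equivalence).** *There are $\bar r,\lambda,\varsigma_1>0$ such that this example satisfies Assumptions 1, 2 and 6 for every $\varsigma\in(0,\varsigma_1)$. For every data-driven controller, the following hold for all but countably many such $\varsigma$.*

*(a) The quantity $\sqrt T\,|u_0^{\sf b}-u_0^{\sf a}|$ does not tend to zero in probability.*

*(b) If the two processes share their noise, there is $\delta>0$ for which no $M$ and $T_0$ satisfy (9).*

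*Proof.* See Appendix E. ∎

Since $u^{\sf a}_0$ is deterministic, (a) excludes a faster rate under any coupling. By (b), the fraction $1/h$ of altered intervals in Theorem 7(ii), although arbitrarily small, cannot be zero. The reason is that the optimal plan follows an expanding tent map.

## V. Conclusions

For regular designs, the equivalence between data-driven control and SMPC extends to noisy data and unknown noise variances at the rate $T^{-1/2}$, which is optimal in general. Under Assumption 6 the rate is uniform in time, after a small and sparse change of the noise that cannot always be avoided. Our constants are not explicit, and we have not shown that Assumptions 1 and 6 are necessary. In particular, Assumption 6(c) requires $pN_{\rm c}\ge n$, so the time-uniform statement for shorter control horizons remains open.

## Appendix A. Proof of Lemma 3

The outputs of a Schur-stable linear system driven by Gaussian white noise have geometrically decaying covariances. By Isserlis' formula and Chebyshev's inequality, each of their sample covariances at a fixed lag is within $O_P(T^{-1/2})$ of its stationary value. We use this fact twice.

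*System matrices.* Let $\mathsf m_0=D$ and $\mathsf m_j=CA^{j-1}B$. The dither $\eta_t$ is independent of $x_t$, of the noise, and of the feedback term at time $t$. The limits of $\hat R^{\sf u}_j,\hat R_j^{\sf y}$ therefore satisfy $R_0^{\sf u}=I$ and $R^{\sf y}_j=\sum_{i\le j}\mathsf m_iR^{\sf u}_{j-i}$. Hence $\hat{\mathsf m}_j-\mathsf m_j=O_P(T^{-1/2})$.

The true Hankel matrices are $\mathcal O_{\bar n}\mathcal C_{\bar n}$ and $\mathcal O_{\bar n}A\,\mathcal C_{\bar n}$, where the observability and controllability factors have rank $n$. By Weyl's inequality, with probability tending to one, exactly $n$ singular values are retained and $\Omega^{-1}$ is bounded.

Put $X:=\mathcal C_{\bar n}U_2$ and $Y:=U_1^{\sf T}\mathcal O_{\bar n}$. Both are bounded, and $YX=\Omega+O_P(T^{-1/2})$. Thus $X^{-1}=\Omega^{-1}Y+O_P(T^{-1/2})$ is bounded too. Substitution in (6) gives
$$(\hat A,\hat B,\hat C)=(X^{-1}AX,\,X^{-1}B,\,CX)+O_P(T^{-1/2}).$$
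The remaining steps commute with changes of coordinates, so we may take $X=I$.

*Noise statistics.* Let $L_0,A_0,\rho_t$ be the counterparts of $\hat L_0,\hat A_0,\hat\rho_t$ computed with the true matrices. The gain $L_0$ is smooth in those matrices and $A_0$ is Schur stable. So the impulse response from $z$ to $\rho$ is locally Lipschitz in $(A,B,C,D)$, in the $\ell_1$ norm. Young's inequality gives
$$\textstyle\sum_t|\hat\rho_t-\rho_t|^2=O_P(T^{-1})\sum_t|z_t|^2=O_P(1).$$
By Cauchy–Schwarz, $\hat\Lambda_j$ is then within $O_P(T^{-1/2})$ of the stationary autocovariance $\Lambda_j$ of $\rho$.

Let $\tilde y_t$ be the innovation of the true Kalman filter. In stationarity it is white with variance $S$, whatever the input. Let $\zeta_t$ be the Kalman estimate minus the observer state. Then
$$\zeta_{t+1}=A_0\zeta_t+(L-L_0)\tilde y_t,\qquad \rho_t=C\zeta_t+\tilde y_t .$$
If $\Pi$ is the stationary variance of $\zeta_t$, it follows that $\Lambda_0=C\Pi C^{\sf T}+S$ and $\Lambda_j=CA_0^{j-1}\Gamma$ for $j\ge1$, where $\Gamma=A_0\Pi C^{\sf T}+(L-L_0)S$. Since $(A_0,C)$ is observable, $\hat\Gamma-\Gamma=O_P(T^{-1/2})$. Moreover, $\Pi$ solves the exact version of (7) with $\Delta=L-L_0$, and $A_0-\Delta C=A_L$ is Schur stable.

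Write (7) as $\Pi=\mathcal R(\Pi)$. Direct expansion gives
$$\mathcal R(\Pi_1)-\mathcal R(\Pi_2)=(\hat A_0-\Delta_1\hat C)(\Pi_1-\Pi_2)(\hat A_0-\Delta_2\hat C)^{\sf T}.$$
So there is at most one stabilizing solution. The identity also shows that, at the exact values, the derivative of $\Pi-\mathcal R(\Pi)$ is the invertible map $Z\mapsto Z-A_LZA_L^{\sf T}$. By the implicit function theorem, the stabilizing solution exists nearby and is smooth in the coefficients. The lemma follows. ∎

## Appendix B. Proof of Lemma 4

The rank conditions that define the lag and $\nu$ persist near $\vartheta^\star$, as does Assumption 1(d). The gain $K$ is smooth in $\vartheta$. We have $\sigma_{i,s}=0$ exactly when $s=0$ and row $i$ does not involve $y$. This does not depend on $\vartheta$, and all other $\sigma_{i,s}$ are smooth in $\vartheta$.

Since $\Phi$ is convex on $(-\infty,0]$, each $\mathcal Z_s$ is a compact convex subset of the polytope. The linear map $(\mu,\bar u)\mapsto\bar z$ is injective, uniformly near $\vartheta^\star$. This proves (a).

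Under (3), the windows of length $\ell-1$ starting at $N-\ell$ and at $N-\ell+1$ coincide. As $\ell-1$ is at least the lag, $\bar x_{N-\ell}=\bar x_{N-\ell+1}$. Hence (3) is equivalent to
$$(A-I)\bar x_{N-\ell}+B\bar u_{N-\ell}=0,\qquad \bar u_{s+1}=\bar u_s\quad(N-\ell\le s\le N-2). \tag{11}$$
These equations have full row rank in $\bar u$. Indeed, $[A-I,\ B]$ has rank $n$, and $\bar x_{N-\ell}$ can be assigned freely because $N-\ell\ge\nu$.

Call an admissible plan *strict* if all inequalities (2) are strict. By the rank property, a strict plan can be corrected to remain strict after a small change of $(\vartheta,\mu)$. In particular, $\mu_{\sf ini}$ has a strict plan for all $\vartheta$ near $\vartheta^\star$.

Conversely, an interior point of $\mathcal X_\vartheta$ is a proper convex combination of $\mu_{\sf ini}$ and a point of $\mathcal X_\vartheta$. The corresponding combination of plans is strict. Thus *$\mu\in\operatorname{int}\mathcal X_\vartheta$ if and only if $\mu$ has a strict plan.* This proves the last two statements of the lemma.

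For (b), note that $\mathcal Z_{s+1}\subseteq\mathcal Z_s$, because $\sigma_{i,s}$ is nondecreasing in $s$. Let $s<\nu$ and $z\in\mathcal Z_{s+1}$. All $\sigma_{i,s+1}$ are positive and $\alpha_I<\frac12$, so $e_i^{\sf T}z<f_i$ for every $i$. By Assumption 1(d), each sum in (2) strictly decreases when $s+1$ is replaced by $s$. Hence $\mathcal Z_{s+1}\subseteq\operatorname{int}\mathcal Z_s$.

Shift an admissible plan by $N_{\rm c}$ steps and extend it at its terminal equilibrium. The new plan starts at $\bar x_{N_{\rm c}}$ and has values $\bar z_{\min(s+N_{\rm c},N-1)}$. It is admissible, and its first $\nu$ values are interior to their sets. Any small change of its initial state can be removed in $\nu$ steps by small input changes, leaving all later values unchanged. This proves (b). ∎

## Appendix C. Proof of Proposition 5

*Part (a).* We give a direct proof of the case of [17] that we need. Replace $\Phi$ on $[0,\infty)$ by its tangent at $0$. The resulting function is convex and $C^2$, and $\mathcal Z_s$ is unchanged.

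First suppose $\hat\mu\ne\bar\mu$. Problem (4) minimizes a function $\mathcal J(\zeta,\pi)$ that is strongly convex in $\zeta=(\bar u,\theta)$. Its constraint vector $c(\zeta,\pi)$ consists of convex inequalities and the full-rank affine equalities (11). All these functions are $C^2$ in $(\zeta,\pi)$.

For $\theta$ slightly below $1$ we have $\mu\in\operatorname{int}\mathcal X$, so Appendix B provides a Slater point. By the rank property, a Slater point also exists for $\pi'$ near $\pi$.

Let $\zeta$ be the minimizer at $\pi$, and let $(\zeta',\upsilon')$ be a Karush–Kuhn–Tucker (KKT) pair at $\pi'$. By Lemma 4(a), $\zeta'$ is bounded. The multipliers $\upsilon'$ are also bounded as $\pi'\to\pi$. Otherwise a normalized limit $\upsilon^\infty\neq0$ would make $\upsilon^{\infty\sf T}c(\cdot,\pi)$ a convex function with minimum zero. The Slater point forces the inequality components of $\upsilon^\infty$ to vanish, and full rank then forces the others to vanish, a contradiction.

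Limit points of $(\zeta',\upsilon')$ satisfy the KKT conditions at $\pi$, so $\zeta'\to\zeta$. Put $d:=|\zeta'-\zeta|$ and $\epsilon:=|\pi'-\pi|$. For small $\epsilon$, the vector $\upsilon'$ vanishes on the constraints inactive at $\zeta$. It therefore satisfies, up to $O(d+\epsilon)$, the linear system that defines the multipliers at $(\zeta,\pi)$.

Hoffman's bound [24] states that the distance to the solution set of a fixed solvable system of linear equalities and inequalities is at most a constant times the residual. It gives a multiplier $\upsilon$ at $(\zeta,\pi)$ with $|\upsilon-\upsilon'|=O(d+\epsilon)$.

Let $\mathcal L(\cdot,\upsilon):=\mathcal J(\cdot,\pi)+\upsilon^{\sf T}c(\cdot,\pi)$. We have $\nabla\mathcal L(\zeta,\upsilon)=0$ and $\nabla\mathcal L(\zeta',\upsilon')=O(\epsilon)$. Strong convexity gives, for a fixed $\kappa_0>0$,
$$\mathcal L(\zeta',\upsilon)-\mathcal L(\zeta,\upsilon)\ge\kappa_0d^2,\qquad \mathcal L(\zeta,\upsilon')-\mathcal L(\zeta',\upsilon')\ge-O(\epsilon d).$$
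Add these inequalities and replace $c(\zeta',\pi)$ by $c(\zeta',\pi')$, at a cost of $O(\epsilon)|\upsilon-\upsilon'|$. This yields
$$\kappa_0d^2\le(\upsilon-\upsilon')^{\sf T}\big(c(\zeta',\pi')-c(\zeta,\pi)\big)+O(\epsilon d+\epsilon^2).$$
By complementarity, the first term on the right equals $\upsilon^{\sf T}c(\zeta',\pi')+\upsilon'^{\sf T}c(\zeta,\pi)\le0$. Hence $d=O(\epsilon)$, as required.

If $\hat\mu=\bar\mu$, the perturbed optimal $\mu'$ is within $O(\epsilon)$ of $\bar\mu$, whatever the value of $\theta$. The same argument then applies with variable $\bar u$ and parameter $(\vartheta,\mu)$.

*Part (b).* If the claim fails, there are $\vartheta_l\to\vartheta^\star$, $\hat\mu_l\to x^\circ$ and $\bar\mu_l\in\mathcal X_{\vartheta_l}$ with optimal $\theta_l>0$. By Lemma 4 and part (a), the convex functions $V_{j,\vartheta_l}$ are eventually finite on a fixed open ball around $x^\circ$ and converge there pointwise to $V_j$. For such a sequence, subgradients $g_l\in\partial V_{j,\vartheta_l}(\hat\mu_l)$ converge to $\nabla V_j(x^\circ)$ [25, Thm. 24.5].

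Plans are bounded and constraints are continuous, so every limit point of $\bar\mu_l$ lies in $\mathcal X$. By (8), $|g_l||\bar\mu_l-\hat\mu_l|<\lambda$ for large $l$. The subgradient inequality then gives
$$V_{j,\vartheta_l}\big(\hat\mu_l+\theta_l(\bar\mu_l-\hat\mu_l)\big)+\lambda\theta_l>V_{j,\vartheta_l}(\hat\mu_l),$$
which contradicts optimality. ∎

## Appendix D. Proof of Theorem 7 and Corollary 8

We first let process b) use $\mathsf C(\vartheta,\mu_0)$ with deterministic $\vartheta$ near $\vartheta^\star$. For parts (i) and (ii), put $\varepsilon:=|\vartheta-\vartheta^\star|+|\mu_0-\mu_{\sf ini}|$. For part (iii), put $\varepsilon:=|\vartheta-\vartheta^\star|$ and allow any $\mu_0\in\mathcal X_\vartheta$. For small $\varepsilon$, Lemma 4 makes both processes feasible forever.

Let $\xi_j$ consist of the optimal plan in interval $j$, whose initial state we call $\mu_j$, and the plant state $x_{jN_{\rm c}}$. Write the noise of that interval as a fixed linear function of a standard normal vector $\omega_j$, with density $\varphi$.

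By (1) and (5), all signals in the interval are linear in $(\xi_j,\omega_j)$, with coefficients smooth in $\vartheta$. So are the next prediction $\bar\mu_{j+1}$ and
$$\psi_{j+1}:=\mathrm{col}(\hat\mu_{j+1},\,x_{(j+1)N_{\rm c}})=F_\vartheta\xi_j+G_\vartheta\omega_j .$$
Write $F_\star,G_\star$ for the values at $\vartheta^\star$. Under Assumption 6(c), $G_\star$ has full row rank, and so does $G_\vartheta$ for small $\varepsilon$.

### A. The Coupling

Draw the $\omega^{\sf a}_j$ independently. For part (i), always set $\omega_j^{\sf b}=\omega_j^{\sf a}$. For parts (ii) and (iii), do so unless $j$ is a multiple of $h$. We call such an interval an *attempt*, and in it we use the affine map
$$\mathcal T_j(\omega):=\omega+G_\vartheta^\dagger\big(F_\star\xi_j^{\sf a}-F_\vartheta\xi^{\sf b}_j+(G_\star-G_\vartheta)\omega\big). \tag{12}$$
Its Jacobian determinant is $\mathsf d_\vartheta=1+O(\varepsilon)$. Accept the proposal $\omega_j^{\sf b}=\mathcal T_j(\omega_j^{\sf a})$ with probability
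$$\min\big\{1,\ \mathsf d_\vartheta\,\varphi(\mathcal T_j(\omega^{\sf a}_j))/\varphi(\omega^{\sf a}_j)\big\}.$$
Accepted proposals have sub-density $\min\{\varphi,\ (\varphi\circ\mathcal T_j^{-1})/\mathsf d_\vartheta\}\le\varphi$. On rejection, draw $\omega^{\sf b}_j$ from the normalized remainder.

Given the joint history $\mathcal F_j$ before interval $j$, both $\omega^{\sf a}_j$ and $\omega^{\sf b}_j$ are standard normal. So this is an $h$-sparse coupling, and $(\xi^{\sf a}_j,\xi_j^{\sf b})$ is a Markov chain. By (12), acceptance implies $\psi^{\sf a}_{j+1}=\psi^{\sf b}_{j+1}$.

### B. Preliminary Results

In what follows, limits are taken along arbitrary sequences of controllers and constants with $\varepsilon\to0$ and $M\to\infty$.

**Claim 7.1.** *Start the chain at interval $i$ from admissible plans, with $\xi_i^{\sf a}$ fixed and $|\xi_i^{\sf b}-\xi_i^{\sf a}|=O(\varepsilon)$. The probability that $\mathsf{gap}_t>M\varepsilon$ somewhere in a fixed number of intervals from $i$ on tends to zero.*

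*Proof.* Fix the vectors $\omega^{\sf a}_j$. This fixes process a). Follow the path on which all proposals are accepted, and suppose $|\xi_j^{\sf b}-\xi_j^{\sf a}|=O(\varepsilon)$.

By (12), $|\omega_j^{\sf b}-\omega_j^{\sf a}|=O(\varepsilon)$, and the acceptance probability tends to one. By linearity, the signals in interval $j$ differ by $O(\varepsilon)$, as do $\psi_{j+1}$ and $\bar\mu_{j+1}$. Lemma 4(b) gives $\bar\mu^{\sf a}_{j+1}\in\operatorname{int}\mathcal X$, so Proposition 5(a) gives $|\xi_{j+1}^{\sf b}-\xi_{j+1}^{\sf a}|=O(\varepsilon)$.

The constants in this induction depend on the fixed vectors, but they are finite. Hence the conditional probability tends to zero, and dominated convergence finishes the proof. ◆

In parts (i) and (ii), the claim applies at $i=0$ after conditioning on $x_0$, by Proposition 5(a) with $\hat\mu=\bar\mu=\mu_{\sf ini}$. From now on let Assumption 6 hold.

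**Claim 7.2.** *There are $\gamma<1$ and $c$ such that, for small $\varepsilon$, each process satisfies*
$$\|x_{(j+1)N_{\rm c}}-\mu_{j+1}\|_*\le\gamma\|x_{jN_{\rm c}}-\mu_j\|_*+c\,(1+|\omega_j|).$$

*Proof.* Let $k=jN_{\rm c}$, $\tilde x_t:=x_t-\hat x_t$ and $d_t:=\hat x_t-\bar x_{t-k}$. At $\vartheta^\star$, for any value of $\xi_j$,
$$\tilde x_{t+1}=A_L\tilde x_t+w_t-Lv_t,\qquad d_{t+1}=A_Kd_t+L(C\tilde x_t+v_t), \tag{13}$$
with $\tilde x_k=x_k-\mu_j$ and $d_k=0$. If $\theta$ is the next interpolation value, then
$$x_{k+N_{\rm c}}-\mu_{j+1}=\tilde x_{k+N_{\rm c}}+\theta d_{k+N_{\rm c}}=(\Theta_0+\theta\Theta_1)(x_k-\mu_j)+O(|\omega_j|).$$
The matrix $\Theta_0+\theta\Theta_1$ is a convex combination of the two contractions in Assumption 6(b). Replacing $\vartheta^\star$ by $\vartheta$ adds $O(\varepsilon)(|\xi_j|+|\omega_j|)$. Since $|\xi_j|=O(1+|x_k-\mu_j|)$ by Lemma 4(a), the claim follows. ◆

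Let $\mathcal D_j:=\mathcal B_j\times\{x:|x|<1\}$, with $\mathcal B_j$ from Proposition 5(b). We choose $\mathcal B_j$ to depend only on the reference values in problem (4), so only finitely many such sets occur. An attempt $j$ is a *reset* if its proposal is accepted and $\psi^{\sf a}_{j+1}\in\mathcal D_{j+1}$.

**Claim 7.3.** *There are $c_0$ and $\varrho<1$ such that, for all small $\varepsilon$, any given $n_{\rm a}$ consecutive attempts contain no reset with probability at most $c_0\varrho^{n_{\rm a}}$.*

*Proof.* Let $W_j$ be the sum of $\|x_{jN_{\rm c}}-\mu_j\|_*$ over both processes. By Claim 7.2, $\mathbb EW_j$ is uniformly bounded, and $\mathbb E[W_{j+h}\mid\mathcal F_j]\le\gamma W_j+c_1$ for some $c_1>0$. Put $\bar W:=2c_1/(1-\gamma)$.

If $W_j\le\bar W$, both states are bounded. The set $\{\omega:F_\star\xi^{\sf a}_j+G_\star\omega\in\mathcal D_{j+1}\}$ then contains a ball with fixed radius and bounded center. On that ball, $\min\{\varphi,\ \mathsf d_\vartheta\,\varphi\circ\mathcal T_j\}$ is bounded below. So attempt $j$ is a reset with conditional probability at least some fixed $\beta>0$.

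With $b:=\beta/(2c_1)$, we obtain
$$\mathbb E\big[(1+bW_{j+h})\,\mathbb I\{j\text{ is not a reset}\}\mid\mathcal F_j\big]\le\begin{cases}1-\frac\beta2+b\gamma W_j,&W_j\le\bar W,\\[2pt] 1+b\frac{1+\gamma}2W_j,&W_j>\bar W.\end{cases}$$
Both bounds are at most $\varrho(1+bW_j)$ for a fixed $\varrho<1$. Iterating over $n_{\rm a}$ attempts proves the claim. ◆

### C. Proof of Theorem 7

Suppose interval $i-1$ is a reset, and let $\psi=\mathrm{col}(\hat\mu,x)\in\mathcal D_i$ be the common value of $\psi_i$. The predictions $\bar\mu^{\sf a}_i$ and $\bar\mu_i^{\sf b}$ may be far apart, but by Proposition 5(b) both are discarded. Thus
$$\xi_i^{\sf a}=\big(\mathsf{sol}_i(\vartheta^\star,\hat\mu,\hat\mu),\,x\big),\qquad \xi_i^{\sf b}=\big(\mathsf{sol}_i(\vartheta,\hat\mu,\hat\mu),\,x\big). \tag{14}$$
This pair depends on the past only through $\psi$. For fixed $\psi$, its two members differ by $O(\varepsilon)$, by Proposition 5(a).

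Given $\delta$, choose $n_{\rm a}$ with $c_0\varrho^{n_{\rm a}}\le\delta/2$, and put $t_0:=n_{\rm a}hN_{\rm c}$. Let $\mathsf p_i(\psi)$ be the probability, starting from (14), that the gap exceeds $M\varepsilon$ within $n_{\rm a}h$ intervals. Claim 7.1 gives $\mathsf p_i(\psi)\to0$ for each $\psi\in\mathcal D_i$.

Let $t\ge t_0$ lie in interval $j$. The $n_{\rm a}h$ intervals before $j$ contain $n_{\rm a}$ attempts. Each $\psi^{\sf a}_i$ with $i\ge1$ has a density bounded by a constant $c_2$, since it is conditionally Gaussian with covariance $G_\star G_\star^{\sf T}\succ0$. Claim 7.3, a union bound and the Markov property give
$$\mathbb P\{\mathsf{gap}_t>M\varepsilon\}\le\frac\delta2+n_{\rm a}c_2\max_{i\ge1,\ h\mid i-1}\int_{\mathcal D_i}\mathsf p_i(\psi)\,d\psi .$$

The integral depends on $i$ only through a stretch of the reference of fixed length. So the maximum is over finitely many integrals, each of which tends to zero by dominated convergence. The bound does not depend on $t$. In part (ii), the times $t<t_0$ are covered by Claim 7.1 at $i=0$.

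The sequences were arbitrary. Hence there are $M$ and $\varepsilon_0>0$ such that
$$\sup_t\mathbb P\{\mathsf{gap}_t>M\varepsilon\}\le\delta\qquad\text{whenever }\varepsilon\le\varepsilon_0, \tag{15}$$
where $t\ge0$ in part (ii) and $t\ge t_0$ in part (iii). Indeed, if (15) failed for $M=l$ and $\varepsilon_0=1/l$ for every $l$, we would obtain a sequence contradicting the bound above. In the same way, Claim 7.1 alone gives (15) for $\max_{t\le t_1}\mathsf{gap}_t$ in part (i).

Finally, condition on the offline data and express Algorithm 1 in the coordinates of Lemma 3. Then $\varepsilon=O_P(T^{-1/2})$, because $\mathcal O$ has full column rank. Use the coupling above when the estimate lies in the fixed neighborhood where it was constructed, and common noise otherwise. All three parts follow from (15). ∎

### D. Proof of Corollary 8

By Lemma 3, it suffices to treat deterministic controllers with $\varepsilon\to0$. By (15), $z_t^{\sf b}-z_t^{\sf a}\to0$ in probability, uniformly in $t$. Claim 7.2 bounds the fourth moments of both signals uniformly. The statement on the quadratic costs follows.

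For the constraints, consider row $i$ at time $t$. If the row involves $y$, then $e_i^{\sf T}z_t^{\sf a}$ is a nonzero linear function of $v_t$ plus a term independent of $v_t$. If it does not involve $y$ and $t$ is not a control step, the same holds with $e_i^{\sf T}HLv_{t-1}$, by Assumption 1(d).

In both cases $e_i^{\sf T}z_t^{\sf a}$ has a density bounded uniformly in $t$. So the probability that exactly one process violates the row tends to zero uniformly. In the remaining case $u_t=\bar u_0$, and neither process violates the row. A union bound over rows completes the proof. ∎

## Appendix E. Proof of Theorem 9

### A. The Benchmark Controller

In each channel, the control and filter Riccati equations have solutions $18$ and $9\varsigma^2$. Hence
$$K=-1,\quad L=-\tfrac16,\quad S=72\varsigma^2,\quad A_K=\tfrac13,\quad A_L=-\tfrac13,\quad H=\mathrm{col}(1,1).$$
It follows that $\Theta_0=\frac19I_2$ and $\Theta_1=0$.

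A nominal transition from $x$ to $x^+$ has $u=x^++\frac23x$ and $y=\frac43x-x^+$. So (10) reads $-1\le x^+\le1-\frac32|x|$. After tightening at stage $s$, it becomes
$$-1+c_s\varsigma\le x^+\le\tau_s(x):=\min\big\{1+\tfrac32x-a_s\varsigma,\ 1-\tfrac32x-b_s\varsigma\big\}.$$
The positive constants $a_s,b_s,c_s$ increase with $s$ and do not depend on $\varsigma$. Condition (3) means $\bar x_3=\bar x_4=\bar x_5$.

**Claim 9.1.** *For small $\varsigma_1$ and large $\bar r$, the optimal plan from any $\mu\in\mathcal X$ is, in each channel,*
$$\bar x_1^*=\tau_0(\mu),\qquad\bar x_2^*=\tau_1(\bar x_1^*),\qquad\bar x_3^*=-1+c_4\varsigma.$$

*Proof.* Feasibility of $\mu$ gives $-1+c_0\varsigma\le\bar x^*_1\le1$. Each $\tau_s$ maps $[-1,1]$ into $[-\frac12-O(\varsigma),\,1]$. So the stated plan is admissible for small $\varsigma$.

Up to a constant, the cost of a channel is
$$-22\bar r\,(8\bar x_1+\bar x_2-3\bar x_3)$$
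plus a quadratic that depends on neither $\bar r$ nor $\varsigma$. For any admissible plan, the slacks $\delta_1:=\bar x_1^*-\bar x_1$, $\delta_2:=\tau_1(\bar x_1)-\bar x_2$ and $\delta_3:=\bar x_3-\bar x_3^*$ are nonnegative. Since $\tau_1$ is $\frac32$-Lipschitz,
$$8(\bar x_1^*-\bar x_1)+(\bar x_2^*-\bar x_2)-3(\bar x_3^*-\bar x_3)\ge\tfrac{13}2\delta_1+\delta_2+3\delta_3\ge\sum_{s=1}^3|\bar x_s^*-\bar x_s| .$$
The quadratic is uniformly Lipschitz on the bounded set of plans. So the linear term dominates for large $\bar r$. ◆

We now check the assumptions. The lag and $\nu$ both equal $1$. The plan $\bar x_1=\bar x_2=\bar x_3=-\frac34$ from $-1$ is strict for small $\varsigma$. The values of $e_i^{\sf T}H$ in a channel are $22$, $-14$ and $-1$. So Assumption 1 holds, and Assumption 2 holds because $A$ is stable.

Assumption 6(b) is clear, and 6(c) follows from Remark 1. Near $\mu=-\mathbf 1$ the optimal plan is affine in $(\mu,\varsigma)$, so $\nabla V_j(-\mathbf 1)$ exists and is bounded over $\varsigma<\varsigma_1$. Fix $\lambda$ so that (8) holds with $x^\circ=-\mathbf 1$ for all these $\varsigma$.

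### B. Sensitivity to the Noise Level

Run the SMPC controllers designed for $\varsigma$ and $\varsigma'$ with the same $x_0$ and noise. Mark the second by primes, and put $\varepsilon:=|\varsigma'-\varsigma|$. Let $\mathbb P_\varsigma$ denote the law at true noise level $\varsigma$.

**Claim 9.2.** *For each $\varsigma$ there is $\beta(\varsigma)>0$ such that, for every $M'$, some time $t$ satisfies*
$$\liminf_{\varsigma'\to\varsigma}\mathbb P_\varsigma\{|u_t'-u_t|>M'\varepsilon\}\ge\beta(\varsigma).$$

*Proof.* Let $\Upsilon_\varsigma:=\tau_1\circ\tau_0$, applied entrywise. It is continuous and piecewise affine with slopes $\pm\frac94$. Also $|\Upsilon_{\varsigma'}-\Upsilon_\varsigma|\le\bar c\,\varepsilon$ everywhere, for a constant $\bar c>0$.

Since $\Theta_1=0$, (13) shows that $\hat\mu_{j+1}-\bar\mu_{j+1}$ equals
$$\mathsf n_j:=-\tfrac16\big(\tfrac23v_{2j}+2w_{2j}+v_{2j+1}\big)$$
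in both processes. These vectors are i.i.d. isotropic Gaussians. By Claim 9.1, $\mu_{j+1}=\Upsilon_\varsigma(\mu_j)+(1-\theta)\mathsf n_j$.

Put $\mathsf b_j:=\Upsilon_{\varsigma'}(\mu_j')-\Upsilon_\varsigma(\mu_j)$. Whatever the interpolation values are, $\mu'_{j+1}-\mu_{j+1}$ lies on the line $\mathsf b_j+\mathbb R\mathsf n_j$. Therefore
$$|\mu'_{j+1}-\mu_{j+1}|\ge s_j|\mathsf b_j|,\qquad s_j:=|\sin\angle(\mathsf b_j,\mathsf n_j)|,$$
where a fixed direction replaces $\mathsf b_j$ if $\mathsf b_j=0$. By isotropy, $s_j$ is independent of the past and is distributed as the absolute sine of a uniform angle. In particular, $\mathbb E\log s_j=-\log2$.

For each realization and fixed $j$, the induction in Claim 7.1 gives $\mu'_j\to\mu_j$ as $\varsigma'\to\varsigma$. So eventually $|\Upsilon_\varsigma(\mu'_j)-\Upsilon_\varsigma(\mu_j)|=\frac94|\mu'_j-\mu_j|$, even if an entry of $\mu_j$ is a breakpoint. Let $\chi_j:=|\mu_j'-\mu_j|/\varepsilon$. For each fixed $j$, with probability tending to one,
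$$\chi_j\ge8\bar c\quad\Longrightarrow\quad\chi_{j+1}\ge s_j\big(\tfrac94\chi_j-\bar c\big)\ge\tfrac{17}8s_j\chi_j. \tag{16}$$

Since $\mathbb E\log(\frac{17}8s_j)=\log\frac{17}{16}>0$, the partial products of the factors $\frac{17}8s_j$ tend to infinity almost surely. Choose $\bar b\ge1$ so that they all stay above $1/\bar b$ with probability at least $\frac34$.

It remains to start the growth. Shrink the ball $\mathcal B$ of Proposition 5(b) around $-\mathbf 1$ so that $\Upsilon_\varsigma$ uses only the rising branches of both tents on it. The event $\mathcal A:=\{\hat\mu_1,\dots,\hat\mu_{j_0}\in\mathcal B\}$ has positive probability for every $j_0$. On $\mathcal A$, once $\varsigma'$ is close enough to $\varsigma$, both controllers choose $\theta=0$ at these steps. Then, for $j<j_0$,
$$\mu_{j+1}'-\mu_{j+1}=\tfrac94(\mu'_j-\mu_j)-(\varsigma'-\varsigma)\big(\tfrac32a_0+a_1\big)\mathbf 1 .$$
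Since $\mu_0'=\mu_0$, we get $\chi_{j_0}\ge a_0(\frac94)^{j_0-1}$. Fix $j_0$ so that this exceeds $8\bar c\bar b$.

The $s_j$ with $j\ge j_0$ are independent of $\mathcal A$. By (16), for every $M''$ and all large $j$,
$$\liminf_{\varsigma'\to\varsigma}\mathbb P_\varsigma\{\chi_j>M''\}\ge\tfrac12\mathbb P_\varsigma(\mathcal A)=:\beta(\varsigma).$$
Finally, $u_{2j}=\tau_0(\mu_j)+\frac23\mu_j$ has slopes of magnitude at least $\frac56$. So $|u'_{2j}-u_{2j}|/\varepsilon\ge\frac56\chi_j-\sqrt2\max(a_0,b_0)$ with probability tending to one. ◆

### C. The Testing Argument

Regard the offline noise, the dither, $x_0$, the online noise and the controller's randomization as the underlying variables. The input $u_t^{\sf b}$ is the same function of them at both noise levels.

For $t\le T-2$, the two laws of the relevant variables differ only in the scale of at most $8T$ independent Gaussian coordinates. For small $\varepsilon/\varsigma$, each coordinate contributes at most $2(\varepsilon/\varsigma)^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is at most $3\sqrt T\varepsilon/\varsigma$.

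Given $\delta>0$, take $T:=\lfloor(\delta\varsigma/(3\varepsilon))^2\rfloor$, so that this distance is at most $\delta$. With $c:=MT^{-1/2}$, the triangle inequality gives
$$\mathbb P_\varsigma\{|u^{\sf b}_t-u_t|>c\}+\mathbb P_{\varsigma'}\{|u^{\sf b}_t-u'_t|>c\}\ge\mathbb P_\varsigma\{|u_t'-u_t|>2c\}-\delta. \tag{17}$$
As $\varsigma'\to\varsigma$, we have $T\to\infty$ and $2c/\varepsilon\to6M/(\delta\varsigma)$.

*Part (b).* Suppose it fails for uncountably many noise levels. Then there are a rational $\delta>0$, integers $M,T_0$, and an uncountable set of levels on which $\beta(\varsigma)>3\delta$ and (9) holds with these constants. This set contains one of its own accumulation points $\varsigma$. Let $\varsigma'\to\varsigma$ within the set, and take $t$ from Claim 9.2 with $M'=7M/(\delta\varsigma)$. Then (17) gives $2\delta\ge\beta(\varsigma)-\delta$, a contradiction.

*Part (a).* Suppose it fails for uncountably many levels. We may assume that they all exceed some $\varsigma_2>0$. Take $\delta=\frac14$ and $M=a_0\varsigma_2/24$. For some $T_0$, uncountably many of these levels satisfy $\mathbb P_\varsigma\{|u^{\sf b}_0-u_0|>MT^{-1/2}\}\le\frac14$ for all $T\ge T_0$.

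Let $\varsigma'\to\varsigma$ within this set, as before. By Claim 9.1, $u_0=-(\frac76+a_0\varsigma)\mathbf 1$. Hence $|u_0'-u_0|=\sqrt2a_0\varepsilon$, which eventually exceeds $2c$. Then (17) with $t=0$ gives $\frac12\ge\frac34$, a contradiction. ∎
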